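# Receding Horizon Control of Ergodic Teams with Noisy Observations: The Worst-Case Exponent for Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon approximation of average reward problems in which several controllers share a reward and each sees only its own part of the output of a hidden plant. The plant has countably many states, finitely many actions, bounded rewards, and an ergodicity coefficient $\alpha<1$. Let $\rho(r)$ be the largest $r$-th moment of the likelihood ratio between the output laws of two states. We assume that it is finite for some $r>1$ and set
$$\kappa=\sup\{r-1:\ 1<r\le 2,\ \alpha^r\rho(r)<1\}.$$
We show that the optimal average reward does not depend on the initial state and that the $H$-horizon value per period is within $H^{-\kappa+o(1)}$ of it. The same accuracy is attained by a receding horizon control in which the controllers start each block from a commonly simulated history. The bounds do not depend on the numbers of states, outputs, actions, or controllers.

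The exponent is exact in the worst case. For every $\alpha$ and every $\rho$ generated by two laws with a common finite support, there are finite two-controller models, one for each $H$, on which neither the $H$-horizon value nor any policy using only the last $H$ outputs has a better exponent. In these models the outputs are correlated and enter the dynamics. Without the moment condition no uniform rate exists for any $\alpha\in(0,1)$, and for $\alpha>1/\sqrt2$ the optimal average reward of a finite model can depend on the initial state.

**Keywords:** decentralized Markov decision process, team theory, receding horizon control, average reward, finite memory, ergodicity

## 1 Introduction

We consider a team of controllers that act on a common Markov plant, receive different observations, and wish to maximize their infinite-horizon average reward. We ask how long a finite horizon must be for its solution to yield a good infinite-horizon policy.

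For one controller that sees the state, the answer is classical. Hernández-Lerma and Lasserre [11] proved that the receding $H$-horizon control loses $O(\alpha^H)$, where $\alpha$ is the ergodicity coefficient of the plant. Chang and Marcus [6] showed that an error $\epsilon$ in the finite-horizon value adds at most $2\epsilon$ to this loss, and they used the result to analyze simulation-based control. Their motivating applications include communication networks, where receding horizon schemes have also been proposed for teams [3]. Their analysis rests on a Bellman operator on the plant state, which a team with private observations does not have.

Results are also available when a single body of information is shared by everyone. Platzman [18] solved the average reward optimality equation for finite partially observed systems under reachability and detectability conditions. Borkar and Budhiraja [5] used coupling together with a likelihood-ratio moment condition of the kind we impose. Demirci, Kara, and Yüksel [9] obtained a bounded solution, and hence a horizon error $O(1/H)$, under a contraction condition. For finite models their condition holds for every observation channel when $\alpha<1/3$. Kara and Yüksel [13] bounded the loss from finite memory under filter stability, and Chatterjee et al. [7] treated hidden zero-sum games with public signals under a Doeblin condition. Some hypothesis is needed, since the average reward of a general partially observed model cannot be approximated by any algorithm [14].

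Less is known for teams. The finite-horizon problem is NEXP-complete [4]. The common-information reduction [15] moves the private memories into the hidden state, and that enlarged state need not mix even when the plant does. For average reward, Petrik and Zilberstein [17] treated controllers with independent dynamics, and Pajarinen and Peltonen [16] optimized controllers of fixed size. Jordan and Kamgarpour [12] obtained finite-window guarantees for potential games with decoupled dynamics. We know of no earlier sharp rate for a team with coupled dynamics and private observations.

We show that the rate is set by a competition between the mixing of the plant and the precision of the observations. A wrong initial state survives $t$ periods with probability at most $\alpha^t$. While it survives, it distorts the outputs, and the controllers may carry that distortion in their memories long after the plant has forgotten it. If $\alpha^r\rho(r)<1$ with $1<r<2$, we prove that any $\epsilon$-optimal $H$-horizon plan yields a policy whose loss is
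$$O(H^{1-r})+4\epsilon/H.$$
For $r=2$ the first term becomes $O(H^{-1}\ln^2H)$. Examples with two controllers show that neither the power of $H$ nor the critical value of $r$ can be improved over the class of models considered. The worst-case exponent therefore has a transition at $\alpha^2\rho(2)=1$: it equals one below this threshold and is smaller than one above it. Precise observations can make it arbitrarily small, however fast the plant mixes.

Several ingredients have precedents. Bounding the variance of a total reward through value functions is familiar from sample complexity theory [2]. Controlling the convergence of a subadditive sequence by random fluctuations recalls Alexander [1]. Our examples use the inner-product estimate of Chor and Goldreich [8], and they resemble the use of two separated provers as memory for a finite-state verifier by Feige and Shamir [10].

Section 2 defines the model. Section 3 defines the approximate receding horizon control and bounds its loss. Section 4 gives the examples, and Section 5 lists what remains open.

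## 2 Decentralized Markov Decision Process

There are $N$ controllers, a countable state set $X$, a finite action set $A=A^1\times\cdots\times A^N$, and a measurable output space $Y=Y^1\times\cdots\times Y^N$. Period $t=0,1,\dots$ proceeds as follows.

1. The output $y_t$ is drawn from a density $q(\cdot|x_t)$ with respect to a fixed $\sigma$-finite measure on $Y$.
2. Controller $i$ sees $y_t^i$ and chooses $a_t^i$.
3. The team earns $R(x_t,y_t,a_t)\in[0,1]$, and $x_{t+1}$ is drawn from $p(\cdot|x_t,y_t,a_t)$.

All functions are measurable, and the reward need not be observed. We allow $R$ and $p$ to depend on the output. This occurs, for example, when $x$ is a hidden traffic mode and $y^i$ is the traffic arriving at node $i$.

A *deterministic policy* $\sigma$ sets $a_t^i=\sigma_t^i(y_0^i,\dots,y_t^i)$. A *policy* is a deterministic policy selected by a random seed that is common to the controllers and independent of the plant. It has *memory $H$* if $a_t^i$ depends only on $t$, the seed, and $y^i_{t-H+1},\dots,y^i_t$. Writing $R_t=R(x_t,y_t,a_t)$, we define
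$$V_n^\pi(x)=E\Big[\sum_{t=0}^{n-1}R_t\,\Big|\,x_0=x\Big],\qquad J^\pi_\infty(x)=\liminf_{n\to\infty}\frac{V_n^\pi(x)}n .$$
Their suprema over $\pi$ are $V_n^*(x)$ and $J_\infty^*(x)$. The supremum defining $V_n^*(x)$ may be restricted to deterministic policies.

**Assumption 2.1** *There is $\alpha\in(0,1)$ such that, for all $x,x',y,a$,*
$$\sum_{z\in X}|p(z|x,y,a)-p(z|x',y,a)|\le2\alpha .$$

The ergodicity assumption of [6] also compares different actions. Our examples will satisfy the inequality for all pairs of triples $(x,y,a)$.

To measure the noise in the outputs, let
$$\rho(r)=\sup_{x,x'\in X}\int\Big(\frac{q(y|x')}{q(y|x)}\Big)^rq(y|x)\,dy,\qquad r>1,$$
with $\rho(r)=\infty$ unless the output laws are mutually absolutely continuous.

**Assumption 2.2** *There is $r\in(1,2]$ such that $\alpha^r\rho(r)<1$.*

By Jensen's inequality, both $\rho(r)^{1/r}$ and $\rho(r)^{1/(r-1)}$ are nondecreasing. If $\rho$ is finite at some $r>1$, it follows that $\rho(r)\to1$ as $r\downarrow1$, so Assumption 2.2 holds whatever the value of $\alpha$. This covers every finite model with $q>0$.

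It also covers outputs $y=g(x)+\xi$ with standard Gaussian noise $\xi$ and $s=\sup_{x,x'}|g(x)-g(x')|^2\in(0,\infty)$. There $\rho(r)=e^{r(r-1)s/2}$, and the exponent in the abstract is
$$\kappa=\min\{1,\ 2\ln(1/\alpha)/s\}.$$

Our bounds depend on the model only through $r$ and
$$\Gamma=\frac{\rho(r)^{1/r}}{1-\alpha\rho(r)^{1/r}}\ \ge\ \frac1{1-\alpha}.$$

For a deterministic policy $\sigma$ and an output history $h\in Y^s$, the *continuation* $\sigma^h$ is the policy in which each controller $i$ follows $\sigma^i$ as though it had already seen $h^i$. Define
$$\overline V_n=\sup_xV_n^*(x),\qquad \underline V_n=\sup_\pi\inf_xV_n^\pi(x),\qquad J=\sup_{n\ge1}\frac{\underline V_n}{n}.$$
Continuations are policies. Hence the expected reward in any $n$ consecutive periods, given the past and the state at their start, is at most $\overline V_n$. In the other direction, a policy can be repeated in blocks with independent seeds. These two facts give $k\overline V_n\ge\overline V_{nk}\ge n\underline V_k$, and
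$$\overline V_n\ge nJ\ge\underline V_n,\qquad J_\infty^*(x)\ge J\quad\text{for all }x. \tag{1}$$

## 3 Receding Horizon Control

The controllers have no common knowledge of the current state from which to plan again. They therefore solve one finite-horizon problem from a nominal state and use it in successive blocks.

Fix $H\ge2$, any nominal state $\bar x$, and a deterministic policy $\sigma$, called the *plan*. We define the *approximate receding $H$-horizon control* $\pi^\sigma$ on blocks of $n=\lceil H/2\rceil$ periods. At the start of each block the controllers use a new common seed to do the following.

1. Draw $s$ uniformly from $\{0,\dots,H-n\}$.
2. Simulate the plan from $\bar x$ for $s$ periods, obtaining an output history $h_s$.
3. Apply $\sigma^{h_s}$ to the real plant for $n$ periods.

This policy has memory $n\le H$ and needs no communication. We call Steps 1 and 2 the *warm start*.

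### 3.1 Analysis of the warm start

Consider the nominal run $(x_t,y_t)$ of $\sigma$ from $\bar x$, and write $h_t=(y_0,\dots,y_{t-1})$. Set
$$S_t=\sum_{j=t}^{H-1}R_j,\qquad f_t(h,x)=V^{\sigma^h}_{H-t}(x)\quad(h\in Y^t).$$
Then $Ef_s(h_s,x_s)=ES_s$. If the simulated history $h_s$ is used when the real state is $x'$, the remainder of the plan earns $Ef_s(h_s,x')$. The first lemma compares these quantities.

**Lemma 3.1** *Under Assumptions 2.1 and 2.2, there are numbers $D_0,\dots,D_{H-1}\ge0$ such that*
$$Ef_s(h_s,x')\ge ES_s-D_s\quad\text{for all }x'\in X,$$
*and*
$$\frac1H\sum_{s=0}^{H-1}D_s\le\Gamma\Big[1+2H^{(2-r)/r}\Big(\frac{\operatorname{Var}S_0}{H}\Big)^{1-1/r}\Big].$$

**Proof:** The variables
$$\Delta_t=R_t+f_{t+1}(h_{t+1},x_{t+1})-f_t(h_t,x_t)$$
are martingale differences with sum $S_0-ES_0$. Thus
$$|\Delta_t|\le H,\qquad\sum_{t=0}^{H-1}E\Delta_t^2=\operatorname{Var}S_0. \tag{2}$$

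Put $g_t(h,x,x')=f_t(h,x)-f_t(h,x')$. Given an output $y$, let $a$ be the action prescribed by $\sigma$ after $hy$, and write $k=(x,y,a)$ and $k'=(x',y,a)$. By Assumption 2.1, the measure $\min\{p(\cdot|k),p(\cdot|k')\}$ has mass at least $1-\alpha$. Scale it down to a measure $w$ of mass exactly $1-\alpha$. Then
$$p(\cdot|k')=w+\alpha\tilde p(\cdot|k,k'),\qquad w\le p(\cdot|k),$$
where $\tilde p(\cdot|k,k')$ is a probability distribution.

Let $\Delta(z)=R(k)+f_{t+1}(hy,z)-f_t(h,x)$. The decomposition gives the identity
$$
\begin{aligned}
&f_t(h,x)-R(k')-\sum_{z'}p(z'|k')f_{t+1}(hy,z')\\
&\quad=R(k)-R(k')-\sum_z\big[w(z)+\alpha p(z|k)\big]\Delta(z)\\
&\qquad+\alpha\sum_{z,z'}p(z|k)\,\tilde p(z'|k,k')\,g_{t+1}(hy,z,z').
\end{aligned} \tag{3}
$$
The integral of the left side against $q(y|x')$ is $g_t(h,x,x')$.

Fix $s$ and $x'$. Adjoin to the nominal run a process with $x'_s=x'$ and $x'_{t+1}\sim\tilde p(\cdot|k_t,k'_t)$, drawn conditionally independently of $x_{t+1}$. The nominal run keeps its law. Define
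$$L_t=\frac{q(y_t|x'_t)}{q(y_t|x_t)},\qquad \Lambda_t=L_s\cdots L_t,\qquad G_t=g_t(h_t,x_t,x'_t).$$
Let $\mathcal F_t$ contain both processes up to and including $(x_t,x'_t)$, but not $y_t$. Since $w+\alpha p(\cdot|k)\le2p(\cdot|k)$, Eq. (3) implies
$$G_t\le E\big[L_t\,(1+2|\Delta_t|+\alpha G_{t+1})\,\big|\,\mathcal F_t\big].$$
Iterating this inequality and using $G_H=0$, we obtain
$$EG_s\le\sum_{t=s}^{H-1}\alpha^{t-s}E\big[\Lambda_t(1+2|\Delta_t|)\big].$$

Successive conditioning gives $E\Lambda_t=1$ and $E\Lambda_t^r\le\rho(r)^{t-s+1}$. Let $r'=r/(r-1)\ge2$. By Hölder's inequality,
$$EG_s\le D_s:=\frac1{1-\alpha}+2\sum_{t=s}^{H-1}\alpha^{t-s}\rho(r)^{(t-s+1)/r}\|\Delta_t\|_{r'}.$$
This number does not depend on $x'$, which proves the first assertion. Summing the geometric series and using Jensen's inequality,
$$\frac1H\sum_sD_s\le\Gamma\Big[1+2\Big(\frac1H\sum_tE|\Delta_t|^{r'}\Big)^{1/r'}\Big].$$
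By Eq. (2), $\sum_tE|\Delta_t|^{r'}\le H^{r'-2}\operatorname{Var}S_0$. The second assertion follows because $(r'-2)/r'=(2-r)/r$. ∎

An arbitrary plan can have variance of order $H^2$, in which case Lemma 3.1 is of no use. A plan that is nearly optimal at every intermediate time has a smaller variance.

**Lemma 3.2** *Suppose that $B\ge1$ and*
$$\overline V_t+\overline V_{H-t}-ES_0\le B\quad\text{for }0\le t\le H.$$
*Then $\operatorname{Var}S_0\le3HB$. Consequently, under Assumptions 2.1 and 2.2,*
$$\frac1H\sum_{s=0}^{H-1}D_s\le5\Gamma H^{(2-r)/r}B^{1-1/r}. \tag{4}$$

**Proof:** Let $Z_t=\overline V_{H-t}-f_t(h_t,x_t)$. Then $Z_t\ge0$, and $EZ_t\le B$ because $ES_t\ge ES_0-\overline V_t$. Conditioning on the run up to $x_{t+1}$ gives
$$\operatorname{Cov}(R_t,S_{t+1})=-\operatorname{Cov}(R_t,Z_{t+1})\le ER_t\,EZ_{t+1}\le B.$$
Therefore
$$\operatorname{Var}S_0=\sum_t\operatorname{Var}R_t+2\sum_t\operatorname{Cov}(R_t,S_{t+1})\le H+2HB\le 3HB.$$
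Eq. (4) follows from Lemma 3.1, since $1-1/r\le1/2$ and $1+2\sqrt3<5$. ∎

### 3.2 Analysis of approximate receding horizon control

The two lemmas can be played against each other. A large excess $\overline V_H-HJ$ forces the warm start to be costly, since otherwise repetition would earn more than $J$. By Eq. (4), however, that cost grows less than linearly in the excess. This leads to the main theorem. Define
$$\Phi(H)=\begin{cases}\Big(\dfrac{10\Gamma}{2-r}\Big)^rH^{1-r},&1<r<2,\\[2mm] 300\,\Gamma^2\,\dfrac{(1+\ln H)^2}{H},&r=2.\end{cases}$$

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $H\ge2$.*

*a) The optimal average reward is a constant $J_\infty^*$, attained from all initial states by a single policy. For every $x\in X$,*
$$-8\Phi(H)\le\frac{V_H^*(x)}H-J_\infty^*\le\Phi(H).$$

*b) If the plan satisfies $V_H^\sigma(\bar x)\ge V_H^*(\bar x)-\epsilon$, then for every $x\in X$,*
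$$0\le J_\infty^*-J_\infty^{\pi^\sigma}(x)\le40\,\Phi(H)+\frac{4\epsilon}H.$$

**Proof:** Suppose first that $r<2$. Write
$$\theta=2-r,\qquad C=(10\Gamma/\theta)^r,\qquad U_n=\overline V_n-nJ\ge0.$$

*Step 1: $U_n\le Cn^\theta$ for all $n$.* Fix $n$. In this step, let $H\in\{1,\dots,n\}$ maximize $U_H/H^\theta$. It suffices to bound this maximum by $C$. We may assume $U_H>1$, which forces $H\ge2$. Maximality gives
$$U_s\le(s/H)^\theta U_H\le U_H\quad\text{for }0\le s\le H.$$

Given $\delta>0$, choose $\bar x$ and a plan with $ES_0\ge\overline V_H-\delta$. Lemma 3.2 applies with $B=U_H+\delta$. For each $s$, the continuation $\sigma^{h_s}$ with a simulated $h_s$ is a policy. Eq. (1) and Lemma 3.1 therefore give
$$(H-s)J\ge\underline V_{H-s}\ge ES_s-D_s\ge\overline V_H-\delta-\overline V_s-D_s.$$
Hence
$$D_s\ge U_H-U_s-\delta\ge U_H\big(1-(s/H)^\theta\big)-\delta.$$

The mean of $(s/H)^\theta$ over $0\le s<H$ is at most $1/(1+\theta)$. Averaging over $s$, applying Eq. (4), and letting $\delta\downarrow0$, we get
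$$\frac\theta{1+\theta}U_H\le5\Gamma H^{\theta/r}U_H^{1-1/r}.$$
Thus $(U_H/H^\theta)^{1/r}\le10\Gamma/\theta$, as required.

It follows that $J_\infty^*(x)\le\lim_n\overline V_n/n=J$. With Eq. (1), this proves $J^*_\infty(x)=J$ and the upper bound in a).

*Step 2: the reward of one block.* Now let $H\ge2$ be arbitrary, and take a plan with $ES_0\ge HJ-\eta$, where $\eta\ge0$. By Step 1, Lemma 3.2 applies with
$$B=2CH^\theta+\eta.$$
Since $5\Gamma H^{\theta/r}\le B^{1/r}/2$, Eq. (4) gives $\sum_{s<H}D_s\le HB/2$. The warm start chooses among at least $H/2$ values of $s$, so the mean of $D_s$ over that choice is at most $B$.

Let $n=\lceil H/2\rceil$, and let the block start at any real state $x'$. The periods of the plan left after the block could earn at most $\overline V_{H-s-n}$. Given $s$, the expected reward of the block is therefore at least
$$
\begin{aligned}
Ef_s(h_s,x')-\overline V_{H-s-n}&\ge ES_0-\overline V_s-\overline V_{H-s-n}-D_s\\
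&\ge nJ-B-D_s.
\end{aligned}
$$
After averaging over $s$, the block earns, from every state, at least
$$nJ-4CH^\theta-2\eta. \tag{5}$$

*Step 3: conclusions.* Take $H=2n$. Since $\overline V_H\ge HJ$, we can choose $\bar x$ and the plan so that $\eta$ is arbitrarily small. Eq. (5) then gives
$$V_n^*(x)\ge\underline V_n\ge nJ-8Cn^\theta,$$
which is the lower bound in a). Concatenating blocks of lengths $n=1,2,\dots$, each guaranteeing at least $\underline V_n-1$, gives a policy with average reward $J$ from every state.

For the plan in b), part a) allows $\eta=8CH^\theta+\epsilon$. By Eq. (5), each block earns at least $nJ-20CH^\theta-2\epsilon$. Dividing by $n\ge H/2$ proves b).

Finally, suppose that $r=2$. Apply the case already proved with $\tilde r=2-1/(1+\ln H)$. Assumption 2.2 holds for $\tilde r$, and $\Gamma$ does not increase. Since $H^{1-\tilde r}\le3/H$, the stated bounds follow. ∎

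As in [6], the loss consists of a horizon term and an approximation term. For a finite model with $q>0$ that satisfies Assumption 2.1, the theorem reduces approximation of $J^*_\infty$ to a finite-horizon problem whose horizon is polynomial in the inverse accuracy.

Part b) fails without the warm start. Take one controller whose two actions earn $0$ and $1$, and two states $0$ and $1$, with every transition leading to state $1$. Let a binary output equal $1$ with probability $1/H$ in state $0$ and $H^{-(r-1)/r}$ in state $1$. Here $\rho(r)$ is bounded in $H$, and $\alpha$ may be taken arbitrarily small. Consider the plan from $\bar x=0$ that earns nothing if its first output is $1$ and otherwise always earns $1$. It has $\epsilon=1$. Restarting it with $s=0$ loses $H^{-(r-1)/r}$ per period, which is of larger order than $\Phi(H)$.

## 4 Examples with Two Controllers

For a given model, define the *horizon error* and the *memory loss* by
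$$\sup_x\Big|\frac{V_H^*(x)}H-J^*_\infty(x)\Big|\qquad\text{and}\qquad\sup_x\Big[J^*_\infty(x)-\sup_{\pi\text{ with memory }H}J_\infty^\pi(x)\Big],$$
respectively. Theorem 3.1 bounds both by $40\Phi(H)$. We now bound both from below. The bound on the memory loss applies to every scheme with memory $H$, including sliding windows.

### 4.1 A plant that checks records

In our example each controller must keep an accurate record of its outputs. Altering a record may put the plant into a mode that produces a harmful pattern. The pattern is visible only in the two records together, so neither controller knows when it is present.

Fix $\alpha\in(0,1)$, integers $1\le T\le H$, and a prime field $F$ with $m$ elements. Fix also two laws $\mu_0,\mu_1$ on $F$, a set $W\subseteq F^T$, and a large integer $d$.

**Outputs.** Let $Y^1=Y^2=F^d\times F$. For $y^i=(u^i,v^i)$, put
$$\zeta(y)=\langle u^1,u^2\rangle+v^1+v^2.$$
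Each state has a *flag* $b\in\{0,1\}$, and $q(y|x)=m^{-2d-1}\mu_b(\zeta(y))$. Thus $\zeta(y)$ has law $\mu_b$, while each $y^i$ alone is uniform in every state. Moreover,
$$\rho(r)=\max\Big\{\sum_z\mu_1(z)^r\mu_0(z)^{1-r},\ \sum_z\mu_0(z)^r\mu_1(z)^{1-r}\Big\}. \tag{6}$$

**Actions.** An action of controller $i$ is a *record* in $A^i=(Y^i)^{H+1}$. Let $a^i*y^i$ be the record obtained by deleting the oldest entry and appending $y^i$. We use the same notation for pairs of records.

**States and transitions.** There are two special states $\circ$ and $\bot$, both with flag $0$, and states $(a',b)\in A\times\{0,1\}$ with flag $b$. A triple $(x,y,a)$ is a *mismatch* if $x=\bot$, or if $x=(a',b)$ and $a\ne a'*y$.

With probability $1-\alpha$ the next state is $\circ$. Otherwise it is $(a,b')$, where $b'=1$ exactly when the present flag is $1$ or there is a mismatch. Assumption 2.1 therefore holds for all pairs of triples.

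**Rewards.** Apply $\zeta$ to corresponding entries of the two records, obtaining $H+1$ symbols. The reward is $0$ if some $T$ consecutive symbols form a word in $W$, or if there is a mismatch. Otherwise it is $1$.

Define
$$\beta_0=\mu_0^{\otimes T}(W),\qquad\beta_1=\alpha^{T+1}\mu_1^{\otimes T}(W),\qquad \Psi=\frac14\max\Big\{(1-\alpha)\beta_1,\ \frac\alpha{H+1}\Big\}.$$

**Lemma 4.1** *For sufficiently large $d$,*
$$J_\infty^*(\bot)\ge1-(H+1)\beta_0,\qquad \frac{V_H^*(\bot)}H\le1-\Psi,$$
*and $J_\infty^\pi(\bot)\le1-\Psi$ for every policy $\pi$ with memory $H$.*

**Proof:** Let $x_0=\bot$. Say that controller $i$ *deviates* at $t\ge1$ if $a_t^i\ne a_{t-1}^i*y_t^i$, and that both deviate at $t=0$. Let $c_t$ indicate that $x_t\ne\circ$. Then $c_0=1$, and $c_1,c_2,\dots$ are independent Bernoulli variables with mean $\alpha$. A mismatch occurs at $t$ exactly when $c_t=1$ and someone deviates.

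If nobody deviates after time $0$, the flag stays at $0$ after the first visit to $\circ$. A union bound over the positions of a word gives the first inequality.

For the other inequalities, fix a deterministic policy. Our finite-horizon estimates are uniform in the policy, so they extend to policies with a seed by averaging. Let $\ell_t=1-ER_t$, and let $\lambda_t$ be the probability that someone deviates at $t$. Set both to zero for $t<0$. Given the past, $y_t^i$ is uniform whatever the value of $c_t$. A deviation by controller $i$ at $t$ is thus independent of $c_t$, and
$$\ell_t\ge\alpha\lambda_t/2. \tag{7}$$

*Step 1: sets of product form carry almost no information about $\zeta$.* Fix $t$, and let $I=\{\max(0,t-H),\dots,t\}$. Let $\nu$ be uniform on $Y^I$. For $z\in F^I$, let $\nu_z$ be $\nu$ conditioned on $\zeta(y_j)=z_j$ for all $j\in I$. We claim that every rectangle $\mathcal R\subseteq(Y^1)^I\times(Y^2)^I$ satisfies
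$$|\nu_z(\mathcal R)-\nu(\mathcal R)|\le\delta:=m^{H+1-d/2}. \tag{8}$$

Let $\chi$ be a nontrivial additive character of $F$. The density of $\nu_z$ with respect to $\nu$ is
$$\sum_{\xi\in F^I}\chi\Big(\sum_{j\in I}\xi_j\big(\zeta(y_j)-z_j\big)\Big).$$
The term $\xi=0$ contributes $\nu(\mathcal R)$. For any other term, choose $j$ with $\xi_j\ne0$ and condition on all variables except $u_j^1,u_j^2$. Its conditional contribution has the form
$$E\big[\phi(u^1_j)\psi(u^2_j)\chi(\xi_j\langle u_j^1,u_j^2\rangle)\big],\qquad|\phi|,|\psi|\le1.$$
This has modulus at most $m^{-d/2}$, because the matrix $(\chi(\xi_j\langle u,u'\rangle))_{u,u'}$ is $m^{d/2}$ times a unitary matrix. Summing over $\xi$ proves Eq. (8).

*Step 2: the last deviation is harmful with probability about $\beta_1$.* Condition on all states and outputs before $I$. Let $\omega$ specify the deviation times of each controller in $I$. There are at most $4^{H+1}$ such patterns. Each controller's deviations depend only on its own outputs, so the outputs producing $\omega$ form a rectangle $\mathcal R_\omega$.

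The flags in $I$ are functions $b_j(\omega,c)$ of the pattern and of $c=(c_j)_{j\in I}$. Writing $z_j=\zeta(y_j)$, the chain rule gives
$$P(\omega,c,z)=Q_\omega(c,z)\,\nu_z(\mathcal R_\omega),\qquad Q_\omega(c,z):=P(c)\prod_{j\in I}\mu_{b_j(\omega,c)}(z_j).$$
Here $Q_\omega$ is a probability distribution. Summing over $(c,z)$ and using Eq. (8) shows that $|P(\omega)-\nu(\mathcal R_\omega)|\le\delta$. A second use of Eq. (8) gives
$$P(\omega,c,z)\ge Q_\omega(c,z)\big(P(\omega)-2\delta\big).$$

Suppose the last deviation in $\omega$ occurs at $s\le t-T$. Consider the event
$$c_s=\dots=c_{s+T}=1,\qquad(z_{s+1},\dots,z_{s+T})\in W.$$
The first condition makes the flags at $s+1,\dots,s+T$ equal to $1$, so the event has $Q_\omega$-probability at least $\beta_1$. Nobody deviates in $(s,t]$, so the records at time $t$ contain these outputs and $R_t=0$. Summing over such patterns and removing the conditioning, we obtain
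$$\ell_t\ge\beta_1\Big(P(\text{someone deviates in }I)-\sum_{j=t-T+1}^t\lambda_j\Big)-2\cdot4^{H+1}\delta. \tag{9}$$

*Step 3: deviations cannot be avoided.* If $t\le H$, then $I$ contains the deviation at time $0$. Suppose instead that $t>H$ and the policy has memory $H$. If controller 1 does not deviate in $I$, the oldest entry of $a_t^1$ equals $y^1_{t-H}$. That output is uniform and independent of $a_t^1$, so this has probability at most $m^{-d-1}$.

In either case, Eqs. (7) and (9) imply, for $d$ large enough independently of $t$ and the policy,
$$\ell_t+\frac{2\beta_1}\alpha\sum_{j=t-T+1}^t\ell_j\ge\frac{\beta_1}2.$$
We sum over $t$ and use
$$1+2T\beta_1/\alpha\le1+2T\alpha^T\le2/(1-\alpha).$$
The mean of $\ell_t$ is then at least $(1-\alpha)\beta_1/4$. This holds over the first $H$ periods for every policy, and over every initial interval for policies with memory $H$.

For the second term in $\Psi$, the bound on $V_H^*(\bot)$ follows from $\ell_0=1$. For a policy with memory $H$, every $H+1$ consecutive periods contain a deviation with probability at least $1/2$. By Eq. (7), the sum of $\ell_t$ over those periods is at least $\alpha/4$. ∎

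### 4.2 Sharpness of the exponent

**Theorem 4.1** *Fix $\alpha\in(0,1)$. Each model below is finite, has two controllers, satisfies Assumption 2.1, and may depend on $H$.*

*a) Let $\mu_0,\mu_1$ have a common finite support. Define $\rho$ by Eq. (6), and set*
$$\kappa=\sup\{r-1:1<r\le2,\ \alpha^r\rho(r)<1\}.$$
*For all large $H$, there is a model with this function $\rho$ whose horizon error and memory loss are both at least $H^{-\kappa}e^{-O(\sqrt{\ln H})}$. Hence the supremum of either quantity over all models with these $\alpha$ and $\rho$ is $H^{-\kappa+o(1)}$.*

*b) Let $1<r<2$ and $\bar\rho>1$. For every $H\ge2$, there is a model with $\rho(r)\le\bar\rho$ for which both quantities are at least $cH^{1-r}$, where $c>0$ depends only on $\alpha,r,\bar\rho$.*

*c) With no restriction on $\rho$, for every $H\ge2$ there is a model for which both quantities are at least $\alpha^2(1-\alpha)/4$.*

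**Proof:** By Lemma 4.1, both quantities are at least $\Psi-(H+1)\beta_0$. In particular, they are at least $(1-\alpha)\beta_1/8$ whenever
$$\beta_1\ge\frac{8(H+1)}{1-\alpha}\beta_0. \tag{10}$$

For a), embed the support in a prime field. If $\kappa=1$, take $T=1$ and $W=\emptyset$, which gives the bound $\alpha/(4(H+1))$.

If $\kappa<1$, continuity gives $\alpha^r\rho(r)=1$ at $r=1+\kappa$. Label the two laws so that the first sum in Eq. (6) is the larger at this $r$. On their support define
$$\varphi=\ln(\alpha\mu_1/\mu_0),\qquad\tilde\mu=\mu_0e^{r\varphi}.$$
Then $\tilde\mu$ is a probability distribution. It differs from $\mu_0$, since $\alpha\mu_1\ne\mu_0$. The mean $\gamma$ of $\varphi$ under $\tilde\mu$ equals $1/r$ times the relative entropy of $\tilde\mu$ with respect to $\mu_0$, so $\gamma>0$.

For a word $z$ of length $T$ over the support, let $\Sigma(z)=\sum_j\varphi(z_j)$. Take
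$$W=\{z:|\Sigma(z)-\gamma T|\le K\sqrt T\}.$$
By Chebyshev's inequality, we can fix $K$ so that $\tilde\mu^{\otimes T}(W)\ge1/2$ for all $T$. Now
$$\beta_1=\alpha\sum_{z\in W}\mu_0^{\otimes T}(z)e^{\Sigma(z)}=\alpha\sum_{z\in W}\tilde\mu^{\otimes T}(z)e^{-\kappa\Sigma(z)}.$$
It follows that
$$\beta_1\ge\alpha e^{\gamma T-K\sqrt T}\beta_0,\qquad\beta_1\ge\frac\alpha2e^{-\kappa(\gamma T+K\sqrt T)}.$$

Choose the least $T$ with $\alpha e^{\gamma T-K\sqrt T}\ge8(H+1)/(1-\alpha)$. Then Eq. (10) holds and $\gamma T=\ln H+O(\sqrt{\ln H})$. In particular, $T\le H$ for large $H$, and $\beta_1\ge H^{-\kappa}e^{-O(\sqrt{\ln H})}$. This proves the lower bound. The matching upper bound is Theorem 3.1, applied with each $r\in(1,1+\kappa)$.

For b), take $F=\{0,1\}$, $T=1$, and $W=\{1\}$. Set
$$K=\frac{8(H+1)}{\alpha^2(1-\alpha)},\qquad c_0=\min\Big\{\frac12,\frac{\bar\rho-1}3\Big\},\qquad\mu_1(1)=c_0K^{1-r},\qquad\mu_0(1)=c_0K^{-r}.$$
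The two sums in Eq. (6) are at most $1+c_0$ and $c_0+(1-c_0)^{-1}$, respectively. Both are at most $1+3c_0\le\bar\rho$. Eq. (10) holds with equality, and $\beta_1=\alpha^2c_0K^{1-r}$ has order $H^{1-r}$.

For c), keep $T=1$ and $W=\{1\}$, and let $\mu_b$ be the point mass at $b$. Then $\beta_0=0$ and $\beta_1=\alpha^2$. ∎

When $\alpha^r\bar\rho<1$, part b) shows that Theorem 3.1 has the right order in $H$ for $r<2$. Part a) shows that the critical value of $r$ in Assumption 2.2 is also the right one. These conclusions hold for arbitrarily small $\alpha$, including the range in which a single controller has horizon error $O(1/H)$ for every observation channel [9].

### 4.3 Noiseless outputs

Part c) excludes a uniform rate. When $\alpha$ is large, a single finite model can retain the effect of its initial state forever.

**Theorem 4.2** *For every $\alpha\in(0,1)$ and integer $m\ge2$, there is a finite two-controller model satisfying Assumption 2.1 with*
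$$J_\infty^*(\circ)=1,\qquad J_\infty^*(\bot)\le2(1-\alpha^2)+\frac2m.$$
*In particular, for $\alpha>1/\sqrt2$ the optimal average reward can depend on the initial state.*

**Proof:** Use the states and transitions of Subsection 4.1, with $Y^i=A^i=\mathbb Z/m\mathbb Z$ and $a^i*y^i=a^i+y^i$. Each output is uniform. The two outputs are equal when the flag is $0$ and independent when it is $1$. The reward is $1$ if there is no mismatch and $a^1=a^2$, and is $0$ otherwise.

From $\circ$, the controllers earn $1$ in every period by starting with action $0$ and never deviating afterwards.

Now start from $\bot$, and fix a deterministic policy and a time $t$. Let $\tau^i$ be the last deviation time of controller $i$ in $[0,t]$. By symmetry it suffices to prove
$$P(R_t=1,\ \tau^1\ge\tau^2)\le1-\alpha^2+1/m. \tag{11}$$

Realize the outputs as $y_j^2=y_j^1+b_j\eta_j$, where $b_j$ is the flag and the $y_j^1$ and $\eta_j$ are independent uniform variables, also independent of the indicators $c_j$. Since $\tau^1$ depends only on the sequence $y^1$, we have $c_{\tau^1}=c_{\tau^1+1}=1$ with probability at least $\alpha^2$.

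Condition on sequences $y^1$ and $c$ with this property, and put $s=\tau^1$. If $s=t$, then $R_t=0$. Otherwise, condition also on all $\eta_j$ with $j\ne s+1$. This determines $a_s$. On the event in Eq. (11), nobody deviates in $(s,t]$. Hence $b_{s+1}=1$, the later flags up to time $t$ are determined by $c$, and
$$0=a_t^2-a_t^1=a_s^2-a_s^1+\sum_{j=s+1}^tb_j\eta_j.$$
Only one value of $\eta_{s+1}$ satisfies this equation. The conditional probability is therefore at most $1/m$, which proves Eq. (11). ∎

## 5 Concluding Remarks

Section 3 uses two properties of the information pattern: a continuation of a policy after a fixed history is admissible, and policies may be concatenated in blocks. Theorem 3.1 therefore holds unchanged when some controllers also receive the outputs of others after fixed delays. It bounds the horizon that is needed, but it does not make the finite-horizon team problem easy to solve.

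The lower bounds concern the worst case over a class of models. They use alphabets that grow with $H$, and correlated outputs that enter the transitions and rewards. We have not determined the best exponent for a fixed finite model, or for independent sensor noise that does not affect the plant. In particular, the Gaussian exponent in Section 2 is a guarantee that we have not shown to be attained with Gaussian sensors. We also do not know whether the factor $\ln^2H$ is needed when $\alpha^2\rho(2)<1$, or whether the conclusion of Theorem 4.2 on initial-state dependence extends to all $\alpha>0$.
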